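# The Gain from Feature Heterogeneity in Federated Multi-task Learning Is Attainable but Uncomputable

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated multi-task learning (FMTL), heterogeneous features can improve generalization when the predictor of one task is nearly orthogonal to the features of another. We ask how large this improvement is when an orthogonality tolerance is given for every pair of M linear regression tasks. We first determine the high-dimensional minimax excess risk, including its constant. It is attained in one communication round by a filtered form of zero-label augmentation, with weights given by a convex program. Our main result is that this risk is uncomputable. No algorithm, whatever its running time, approximates it from the tolerances within any computable factor of order $M^{o(1)}$. Constant-factor approximation is impossible even when the tolerances take only two values. The cause is that non-commuting feature covariances can simulate entangled strategies for two-player games. For commuting covariances the risk is computable, but it can be smaller by a power of M.**

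## I. Introduction

Federated learning [1] trains models on data that remain with many clients and whose distributions differ. Generalization bounds for multi-task regression usually treat differences between feature distributions as a cost, controlled through a condition number or a balancedness constant [2]–[4]. Liu, Yang and Shen [5] showed that these differences can also help. They assume that the predictor of each task has mean square at most $\Delta$ on the features of every other task. Those features can then be added to the training set with label zero, much as in Universum learning [6]. They bound the resulting excess risk from above and choose aggregation weights by minimizing the bound in a special case. It is natural to ask for the best weights, and for an explicit formula giving the best risk in terms of the heterogeneity.

This paper answers both questions when each ordered pair of tasks has its own tolerance $\Delta_{cc'}$. The best weights are easy to find. An explicit formula does not exist, even if constants, logarithms and other subpolynomial factors are ignored.

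For fixed covariances, the tolerances place each predictor in an intersection of ellipsoids. Estimation over one ellipsoid was solved by Pinsker [7] and, for random designs, by Pathak, Wainwright and Xiao [8]. Juditsky and Nemirovski [9] compute the risk over an intersection up to a logarithmic factor, and Neykov [10] gives efficient near-optimal estimators over further convex bodies. A guarantee stated in terms of heterogeneity alone must also take the worst case over the covariances. That step is the source of the uncomputability.

Undecidability is known elsewhere in learning and information theory. The result of [11] concerns a class of sets on the continuum and rests on set theory. The results of [12], [13] concern exact solvability of matroid and network coding problems. Our input is a finite rational matrix, our model is Gaussian linear regression, and our conclusion rules out approximation. We know of no earlier result of this kind for a regression risk.

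The paper makes three contributions.

- First, we give a variational expression for the minimax risk and an estimator that attains it (Theorem 1). This part adapts the methods of [7]–[9]. When each pair of tasks is either orthogonal or unconstrained, the expression becomes a linear index coding capacity.

- Second, we show that covariances with a large risk can be rounded to an entangled strategy for a two-player game (Theorem 2). Combined with MIP\* = RE [14] and parallel repetition [15], this proves the uncomputability result (Theorem 3).

- Third, we show that restricting to commuting covariances makes the risk computable, and can change its exponent in $M$ (Theorem 4).

**Notations.** Let $\|w\|_\Lambda^2=w^T\Lambda w$, $t_+=\max(t,0)$ and $[M]=\{1,\dots,M\}$. In feature dimension $k$ we put $\tau(X)=\operatorname{tr}(X)/k$ and $\|X\|_2^2=\tau(X^TX)$. We keep the divisor $k$ for block matrices. The letter $C$ denotes absolute constants. All proofs are in the appendices.

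## II. Problem Formulation

There are $M\ge2$ tasks with a known common representation in $\mathbb R^k$. Task $c$ has $n$ samples, divided among the clients in any way. They form a feature matrix $Z_c\in\mathbb R^{k\times n}$ and a label vector $Y_c$. We study inter-task heterogeneity, so all samples of a task share one distribution.

*Assumption 1:* All samples are independent. For task $c$, $z\sim\mathcal N(0,\Lambda_c)$ and $y=z^Tw_c^*+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. Both $\Lambda_c\succeq0$ and $w_c^*$ are unknown.

*Assumption 2:* For all $c\ne c'$, $\|w_c^*\|_{\Lambda_{c'}}^2\le\Delta_{cc'}$, where the tolerances $\Delta_{cc'}\in[0,\infty]$ are known.

We call $\boldsymbol\Delta=(\Delta_{cc'})_{c\ne c'}$ the *profile*. Assumption 4 of [5] corresponds to a constant profile.

**Excess Risk.** We scale the labels so that $\sigma^2k/n=1$. Risks and tolerances are then measured in units of the single-task least squares rate. The minimax excess risk is

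$$R_{k,n}(\boldsymbol\Delta)=\inf_{\{\hat w_c\}}\ \sup_{\{\Lambda_c,w_c^*\}}\ \frac1M\sum_c\mathbb E\|\hat w_c-w_c^*\|_{\Lambda_c}^2,$$

where the supremum is subject to Assumption 2. Its reciprocal measures the gain from heterogeneity.

**Variational Risk.** Let $\psi(t)=t/(1+t)$ and $f(\Lambda,\Omega)=\tau\big(\psi(\Lambda^{1/2}\Omega\Lambda^{1/2})\big)$. On positive semidefinite matrices, $f$ is symmetric, and it is nondecreasing and concave in each argument. For a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_M)$ of $k\times k$ covariances, define

$$J_c(\Lambda)=\sup\big\{f(\Lambda_c,\Omega_c):\ \Omega_c\succeq0,\ \ \tau(\Omega_c\Lambda_{c'})\le\Delta_{cc'}\ \ \forall c'\ne c\big\},\tag{1}$$

$$\rho(\boldsymbol\Delta)=\sup_{k}\ \sup_{\Lambda}\ \frac1M\sum_cJ_c(\Lambda).\tag{2}$$

A family $(\Lambda_c,\Omega_c)_c$ is *feasible* if it satisfies the constraints in (1) for every $c$. We write $\rho^{\rm com}$ for (2) restricted to pairwise commuting $\Lambda_c$.

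## III. Minimax-Optimal Weight Assignment

**Augmented Datasets.** In one round, the server obtains $\hat\Lambda_c=Z_cZ_c^T/n$ and $Z_cY_c/n$ by summing the clients' contributions. Fix a task $c$. Restrict its predictor to the common kernel $\mathcal W$ of those $\hat\Lambda_{c'}$ with $\Delta_{cc'}=0$. Give a weight $\beta_{c'}\ge0$ to each task with $0<\Delta_{cc'}<\infty$. Adding the features of these tasks with label zero creates the penalty $w^TH_\beta w$, where $H_\beta=\sum_{c'}\beta_{c'}\hat\Lambda_{c'}$.

Choose a basis $(e_i)$ of $\mathcal W$ that diagonalizes both quadratic forms $\hat\Lambda_c$ and $H_\beta$. Normalize it so that $e_i^T\hat\Lambda_ce_i$ equals $1$ for $i\le r$ and $0$ for $i>r$. Put $\mu_i=e_i^TH_\beta e_i$ and $\xi_i=e_i^TZ_cY_c/n$. Augmented least squares multiplies $\xi_i$ by $1/(1+\mu_i)$. We use Pinsker's filter instead:

$$\hat w_c=\sum_{i\le r}(1-\sqrt{\mu_i})_+\,\xi_i\,e_i.\tag{3}$$

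The weights solve the following problem, which Appendix A shows to be convex:

$$\min_{\beta\ge0}\ \sum_{c'}\beta_{c'}\Delta_{cc'}+\frac1k\sum_{i\le r}(1-\sqrt{\mu_i})_+^2.\tag{4}$$

**Theorem 1:** Suppose that Assumptions 1 and 2 hold.

(a) If $n\ge C(k+\log M)$, then for every task the estimator (3)–(4) satisfies

$$\mathbb E\|\hat w_c-w_c^*\|_{\Lambda_c}^2\le\Big(1+C\sqrt{(k+\log M)/n}\Big)J_c(\Lambda).$$

(b) For every sequence $n=n(k)$, $\liminf_{k\to\infty}R_{k,n}(\boldsymbol\Delta)\ge\rho(\boldsymbol\Delta)$.

Hence $R_{k,n}\to\rho$ when $k\to\infty$ and $n/k\to\infty$. If the covariances are required to commute, the same statements hold with $\rho^{\rm com}$.

*Remark 1:* Suppose instead that $n/k$ is a sufficiently large constant. Then every limit point of $R_{k,n}$ is within an absolute constant factor of $\rho$. The impossibility and separation results below therefore apply in this regime too.

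Some profiles can be evaluated in familiar terms. Consider the index coding problem [16], [17] in which receiver $c$ wants message $c$ and knows message $c'$ exactly when $\Delta_{cc'}=\infty$. A real linear code consists of matrices $U_c,V_c\in\mathbb R^{k\times r_c}$ with $V_c^TU_c=I$, and with $V_c^TU_{c'}=0$ whenever $c$ does not know $c'\ne c$. The linear sum capacity is the supremum of $\sum_cr_c/k$.

**Corollary 1:** (a) If all tolerances lie in $\{0,\infty\}$, then $M\rho$ equals this linear sum capacity.

(b) Let the tolerance be $\Delta\le1$ on the edges of an undirected graph and $\infty$ elsewhere. If the graph has independence number $\alpha$ and clique cover number $\bar\chi$, then

$$\max\{\alpha/M,\ \sqrt\Delta/2\}\le\rho\le\bar\chi/M+\sqrt\Delta.$$

*Remark 2:* Part (b) determines $\rho$ within a factor of 3 for every perfect graph, including the complete graph of [5]. The next section shows that no such formula extends to all profiles.

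## IV. Uncomputability of the Excess Risk

### A. Profiles from two-player games

A *game* $\mathcal G$ has a finite question set $\mathcal X$ and a finite answer set $\mathcal A$ with $|\mathcal A|\ge2$. Two players receive independent uniform questions $x,y\in\mathcal X$ and return answers $a,b\in\mathcal A$. Certain pairs $(xa,yb)$ are declared *losing*. We require that $(xa,xa)$ never loses.

An *entangled strategy* consists of a unit vector $\phi\in\mathbb C^d\otimes\mathbb C^d$ and matrices $E_{xa},F_{yb}\succeq0$ with $\sum_aE_{xa}=\sum_bF_{yb}=I$. It returns $(a,b)$ with probability $\langle\phi,(E_{xa}\otimes F_{yb})\phi\rangle$. Let $\omega^*(\mathcal G)$ be the supremum of the winning probability over all such strategies and all finite $d$. Let $\omega(\mathcal G)$ be the value when the players share only randomness. The game $\mathcal G^\ell$ consists of $\ell$ independent copies, all of which must be won.

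A *projective family* is a collection of orthogonal projections $P_{xa}$ on some $\mathbb C^k$ with $\sum_aP_{xa}=I$ for every $x$.

**Theorem 2:** Let $\mathcal G$ be a game and let $\boldsymbol\Delta$ be a profile on the task set $\mathcal X\times\mathcal A$.

(a) If a projective family satisfies $\tau(P_cP_{c'})\le\Delta_{cc'}$ for all $c\ne c'$, then $|\mathcal A|\,\rho(\boldsymbol\Delta)\ge1/2$.

(b) Let $B\ge1$. Suppose that for each $(x,y)$ the tolerances $\Delta_{xa,yb}$ sum to at most $B$, and those of the losing pairs sum to at most $\delta$. Then

$$\big(|\mathcal A|\,\rho(\boldsymbol\Delta)\big)^2\le4\delta+34\,B\,\omega^*(\mathcal G)^{1/4}.\tag{5}$$

The same inequality holds with $\rho^{\rm com}$ and $\omega(\mathcal G)$.

*Remark 3:* Indexing projections by question–answer pairs is the device behind the projective packing number of a game [18]. The difficulty here is that covariances are arbitrary positive semidefinite matrices with no norm bound or normalization. Moreover, ruling out approximation requires a strategy even when the covariances attain only a tiny fraction of the risk in (a). Inequality (5) provides one, with constants independent of the dimension and of the size of the game.

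### B. General covariances

An algorithm *approximates $\rho$ within a factor $g$* if it always halts and outputs a rational number in $[\rho,g\rho]$.

**Theorem 3:** (a) Let $g:\mathbb N\to\mathbb N$ be computable with $g(M)=M^{o(1)}$. No algorithm approximates $\rho(\boldsymbol\Delta)$ within a factor $g(M)$ on all symmetric profiles with positive rational entries.

(b) For no constant $g$ is there an algorithm that approximates $\rho(\boldsymbol\Delta)$ within a factor $g$ on all symmetric profiles with entries in $\{0,\Delta\}$, where the rational number $\Delta>0$ is part of the input.

*Remark 4:* In part (b), Assumption 4 of [5] holds for every pair of tasks. The only additional information is a graph of pairs that are exactly orthogonal. In part (a), the factor cannot be raised to $M$, since $1/M\le\rho\le1$ always holds.

*Remark 5:* Every valid excess risk bound that is computable from the profile is therefore loose by unbounded factors, although the estimator (3)–(4) attains $\rho$. For fixed $k$, the inner supremum in (2) is computable by quantifier elimination [19]. So the dimension needed to reach even half of $\rho$ has no computable bound.

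### C. Commuting covariances

**Theorem 4:** (a) For profiles with rational or infinite entries, $\rho^{\rm com}$ is computable to any accuracy.

(b) There are an absolute constant $\gamma>0$ and, for each $M=24^\ell$, an explicit profile with $\rho\ge M^\gamma\rho^{\rm com}/12$.

*Remark 6:* An analysis that assumes a common eigenbasis for all tasks can thus overstate the guaranteed gain by a power of $M$.

## V. Conclusions

Under pairwise near-orthogonality, filtered zero-label augmentation with weights from a convex program is asymptotically minimax for every profile. The risk it attains cannot be computed from the profile, even up to subpolynomial factors. This is a worst-case statement, and structured profiles can still have simple formulas. Our argument does not decide whether a factor $M^\varepsilon$ is achievable for fixed $\varepsilon\in(0,1)$. It also does not cover profiles with entries in $\{0,\infty\}$, where the question becomes the approximability of linear index coding capacity.

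## Appendix A: Proof of Theorem 1

**Duality.** Write a matrix $\Omega\succeq0$ with range in $\mathcal W$ as $\sum_{i,j}\Theta_{ij}e_ie_j^T$. Then $kf(\hat\Lambda_c,\Omega)$ is the trace of $\psi$ applied to the leading $r\times r$ block of $\Theta$. By concavity of $\psi$,

$$f(\hat\Lambda_c,\Omega)-\tau(H_\beta\Omega)\le\frac1k\sum_{i\le r}\big(\psi(\Theta_{ii})-\mu_i\Theta_{ii}\big).$$

Equality holds for diagonal $\Theta$ supported on that block. Also, $\sup_{t\ge0}(\psi(t)-\mu t)=(1-\sqrt\mu)_+^2$. Hence the objective in (4) is the Lagrange dual function of $J_c(\hat\Lambda)$, with the zero tolerances absorbed into $\mathcal W$. In particular, it is convex. The point $\Omega=0$ satisfies the remaining constraints strictly, so the minimum in (4) is attained and equals $J_c(\hat\Lambda)$.

**Part (a).** Let $\nu\ge1$ be the least number with $\Lambda_j/\nu\preceq\hat\Lambda_j\preceq\nu\Lambda_j$ for all tasks $j$. Almost surely $\nu<\infty$ and $w_c^*=\sum_i\theta_ie_i\in\mathcal W$. Given the features, $\xi_i\sim\mathcal N(\theta_i,1/k)$ for $i\le r$. Therefore

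$$\mathbb E\big[\|\hat w_c-w_c^*\|^2_{\hat\Lambda_c}\mid Z_1,\dots,Z_M\big]=\sum_{i\le r}\min(\mu_i,1)\theta_i^2+\frac1k\sum_{i\le r}(1-\sqrt{\mu_i})_+^2.$$

The first sum is at most $\|w_c^*\|^2_{H_\beta}\le\nu\sum_{c'}\beta_{c'}\Delta_{cc'}$. So the total is at most $\nu J_c(\hat\Lambda)$.

If $\Omega$ satisfies the constraints in (1) for $\hat\Lambda$, then $\Omega/\nu$ satisfies them for $\Lambda$. Since $\psi(\nu^2t)\le\nu^2\psi(t)$, we get $J_c(\hat\Lambda)\le\nu^2J_c(\Lambda)$. Passing to the population norm costs one more factor $\nu$. The risk is thus at most $\mathbb E[\nu^4]J_c(\Lambda)$.

To bound $\mathbb E[\nu^4]$, let $s^\pm$ be the extreme singular values of $Z_j/\sqrt n$ after whitening on the range of $\Lambda_j$. For $n\ge2k+8$, [20, Cor. 5.35] and [21, Prop. 10.4] give

$$\Pr\big(\max_\pm|s^\pm-1|>\sqrt{k/n}+t\big)\le2e^{-nt^2/2},\qquad\Pr(1/s^-\ge2eu)\le u^{-n/2}$$

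for $t\ge0$ and $u\ge1$. Consider the event that $s^-\ge1/2$ for every task. By the first inequality and a union bound, it contributes at most $1+C\sqrt{(k+\log M)/n}$ to $\mathbb E[\nu^4]$. Its complement has probability at most $2Me^{-n/32}$, and the two inequalities give $\mathbb E[\nu^8]\le CM$. By Cauchy–Schwarz, the complement contributes at most $CMe^{-n/64}\le C/\sqrt n$.

**Part (b).** Fix a feasible family in some dimension $d$, and fix $\lambda\in(0,1)$. Form $k\times k$ matrices $\Lambda_c',\Omega_c'$ from $\lfloor k/d\rfloor$ diagonal copies of the family, padded with zeros. Use covariances $\Lambda_c'$ and independent priors $w_c^*\sim\mathcal N(0,L_c^2)$, where $L_c=(\lambda\Omega_c'/k)^{1/2}$. Since $n/\sigma^2=k$ and matrix inversion is operator convex, the Bayes risk of task $c$ is

$$\mathbb E\operatorname{tr}\big[L_c\Lambda_c'L_c(I+kL_c\hat\Lambda_cL_c)^{-1}\big]\ge f(\Lambda_c',\lambda\Omega_c')\longrightarrow f(\Lambda_c,\lambda\Omega_c).$$

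For all $c,c'$, the quantity $\|w_c^*\|^2_{\Lambda'_{c'}}$ has bounded second moment and converges in probability to $\lambda\tau(\Omega_c\Lambda_{c'})$. It vanishes almost surely when this limit is zero. Hence, for a large constant $r_0$, the following event has probability tending to one: Assumption 2 holds and $\|w_c^*\|_{\Lambda_c'}\le r_0$ for all $c$.

Project any estimator onto these balls of radius $r_0$. On the event, the loss does not increase. Off the event, the expected loss is $o(1)$ by Cauchy–Schwarz. So the average Bayes risk is at most $R_{k,n}+o(1)$. Let $\lambda\uparrow1$ and take the supremum over feasible families. The construction preserves commutativity, which gives the last claim of the theorem. ∎

## Appendix B: A Factorization and Proof of Corollary 1

We use the standard rank–trace inequality (see [22]). A square matrix $N$ of rank at most $k$ satisfies $(\operatorname{tr}N)^2\le k\operatorname{tr}(N^TN)$, that is,

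$$\tau(N)^2\le\|N\|_2^2.\tag{6}$$

**Lemma 1:** For every feasible family there are $k\times k$ matrices $U_c,V_c$ with the following properties.

1. $V_c^TU_c$ is diagonal with entries in $[0,1]$, and $\tau(V_c^TU_c)\ge f(\Lambda_c,\Omega_c)$.
2. $\|V_c^TU_{c'}\|_2^2\le\Delta_{cc'}$ for $c\ne c'$.
3. If the tolerances within a set $\mathcal S$ of tasks sum to at most $B$, then $N=(V_c^TU_{c'})_{c,c'\in\mathcal S}$ satisfies $\tau(N)\le1+\sqrt B$ and $\|N\|_2^2\le1+\sqrt B+B$.

If the family is diagonal, then $U_c$ and $V_c$ can be taken diagonal.

*Proof:* Take a singular value decomposition $\Omega_c^{1/2}\Lambda_c^{1/2}=O_1\operatorname{diag}(s_i)O_2^T$, with $O_1=O_2=I$ in the diagonal case. Set

$$U_c=\Lambda_c^{1/2}O_2,\qquad V_c=\Omega_c^{1/2}O_1\operatorname{diag}\big(1/\max(s_i,1)\big).$$

Then $V_c^TU_c=\operatorname{diag}(\min(s_i,1))$, and $\psi(s^2)\le\min(s,1)$ gives property 1. Property 2 follows from $U_cU_c^T=\Lambda_c$ and $V_cV_c^T\preceq\Omega_c$. Finally, $N$ has rank at most $k$, so $\tau(N)^2\le\|N\|_2^2\le\tau(N)+B$. This gives property 3. ∎

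*Proof of Corollary 1:* (a) In Lemma 1, keep the columns on which $V_c^TU_c$ is nonzero and rescale them. This gives a code with $r_c/k\ge f(\Lambda_c,\Omega_c)$. Conversely, a code gives the feasible family $\Lambda_c=U_cU_c^T$, $\Omega_c=tV_cV_c^T$, for which $f(\Lambda_c,\Omega_c)\to r_c/k$ as $t\to\infty$.

(b) For the upper bound, partition the graph into $\bar\chi$ cliques and apply property 3 to each. For the bound $\alpha/M$, take $k=1$, let $\Lambda_c=1$ and $\Omega_c\to\infty$ on an independent set, and let both vanish elsewhere. For the other lower bound, take $M$ independent events of rational probability $q\le\sqrt\Delta$ in a finite uniform probability space. Let $\Lambda_c=\Omega_c$ be their diagonal indicator matrices. This family is feasible and has value $q/2$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ preserves the normalized traces of $P_c$ and $P_cP_{c'}$. Take $\Lambda_c=\Omega_c=P_c$. This family is feasible, and $\sum_af(P_{xa},P_{xa})=1/2$ for each $x$.

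**Part (b).** Fix a feasible family and put $\eta=\mathbb E_x\sum_af(\Lambda_{xa},\Omega_{xa})$. This is $|\mathcal A|$ times the average value of the family. It suffices to bound $\eta^2$ by the right side of (5), and we may assume $\eta>0$.

Concatenate the matrices of Lemma 1 into $U_y=[U_{yb}]_{b\in\mathcal A}$ and $V_x=[V_{xa}]_{a\in\mathcal A}$, each of size $k\times k|\mathcal A|$. Put $N_{xy}=V_x^TU_y$ and $D=3B$. Lemma 1 gives

$$\mathbb E_x\tau(N_{xx})\ge\eta,\qquad\|N_{xy}\|_2^2\le D\quad\text{for all }x,y,\tag{7}$$

where property 3 covers the case $x=y$. The blocks of $N_{xy}$ indexed by losing pairs have total squared norm at most $\delta$.

*Step 1: whitening.* Let $S=\mathbb E_yU_yU_y^T$. Replace $U_y$ by $(S^\dagger)^{1/2}U_y$ and $V_x$ by $S^{1/2}V_x$, where $S^\dagger$ is the pseudoinverse. The range of each $U_y$ lies in that of $S$, so every $N_{xy}$ is unchanged. The new matrices satisfy

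$$\mathbb E_y\tau(U_y^TU_y)\le1,\qquad\mathbb E_x\tau(V_x^TV_x)=\mathbb E_{x,y}\|N_{xy}\|_2^2\le D.$$

*Step 2: truncation.* Set $K=16D/\eta^2$. Let $\Pi_y$ be the spectral projection of $U_y^TU_y$ onto $[0,K]$. Let $Q_x$ be that of $V_x^TV_x$ onto $[0,DK]$. By Markov's inequality,

$$\mathbb E_y\tau(I-\Pi_y)\le1/K,\qquad\mathbb E_x\tau(I-Q_x)\le1/K.$$

Put $\tilde U_y=U_y\Pi_y$, $\tilde V_x=V_xQ_x$ and $\tilde N_{xy}=\tilde V_x^T\tilde U_y=Q_xN_{xy}\Pi_y$. We have

$$N_{xx}-\tilde N_{xx}=(I-Q_x)N_{xx}+Q_xN_{xx}(I-\Pi_x).$$

By Cauchy–Schwarz and (7),

$$\mathbb E_x\tau(\tilde N_{xx})\ge\eta-2\sqrt{D/K}=\eta/2.$$

*Step 3: from equal questions to independent questions.* The block matrix $(\tilde N_{xy})_{x,y}$ has rank at most $k$. Applying (6) to it and dividing by $|\mathcal X|^2$ gives

$$m:=\mathbb E_{x,y}\|\tilde N_{xy}\|_2^2\ge\big(\mathbb E_x\tau(\tilde N_{xx})\big)^2\ge\eta^2/4.\tag{8}$$

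*Step 4: the strategy.* Let $\tilde V_{xa}$ and $\tilde U_{yb}$ be the $k\times k$ blocks of $\tilde V_x$ and $\tilde U_y$. Define

$$E_{xa}=\frac{\tilde V_{xa}\tilde V_{xa}^T}{DK},\qquad F_{yb}=\frac{\tilde U_{yb}\tilde U_{yb}^T}{K}.$$

By Step 2, $\sum_aE_{xa}\preceq I$ and $\sum_bF_{yb}\preceq I$. Assign each remainder to an arbitrary answer. Let $\phi=k^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$, where $(\mathbf e_i)$ is the standard basis. The matrices are real and symmetric, so this strategy returns $(a,b)$ with probability at least

$$\tau(E_{xa}F_{yb})=\|\tilde V_{xa}^T\tilde U_{yb}\|_2^2/(DK^2).$$

Let $W$ be the part of $m$ contributed by winning blocks. It follows that

$$W\le DK^2\omega^*(\mathcal G).\tag{9}$$

*Step 5: the winning blocks carry weight.* Truncation may have enlarged the losing blocks, so we compare $\tilde N_{xy}$ with $N_{xy}$. Since $Q_x$ and $\Pi_y$ are orthogonal projections, $\|\tilde N_{xy}\|_2^2=\tau(N_{xy}^T\tilde N_{xy})$. Split this inner product into winning and losing blocks, and apply Cauchy–Schwarz to each part:

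$$m\le\sqrt{DW}+\sqrt{\delta m}\le\sqrt{DW}+(\delta+m)/2.$$

With (8), (9) and the value of $K$, this yields

$$\eta^2/4\le\delta+2DK\sqrt{\omega^*(\mathcal G)}=\delta+32D^2\sqrt{\omega^*(\mathcal G)}/\eta^2.$$

Solving for $\eta^2$ gives $\eta^2\le4\delta+\sqrt{128}\,D\,\omega^*(\mathcal G)^{1/4}$. Since $3\sqrt{128}<34$, this proves (5).

*Commuting covariances.* Diagonalize the $\Lambda_c$ simultaneously and replace each $\Omega_c$ by its diagonal. The constraints are unchanged, and $f$ does not decrease, by concavity. The matrices $U_c$, $V_c$ and $S$ can then be taken diagonal.

We have $\tilde U_y=\mathbf 1_{[0,K]}(U_yU_y^T)\,U_y$, and similarly for $\tilde V_x$. So all $E_{xa}$ and $F_{yb}$ are diagonal. The strategy of Step 4 can then be played with a shared uniform index in $[k]$. Thus (9) holds with $\omega(\mathcal G)$, and the rest of the proof is unchanged. ∎

## Appendix D: Proofs of Theorems 3 and 4

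We use the following results.

*Fact 1 ([14, Sec. 12]):* An algorithm maps each Turing machine to a finite two-player game, with a question distribution $\pi$ on a set $\mathcal X_1\times\mathcal X_2$, such that the following hold.

- If the machine does not halt, every entangled strategy wins with probability at most $1/2$.
- If it halts, some finite-dimensional strategy wins with probability one and is projective and consistent. This means that every measurement operator $P$ of either player is an orthogonal projection with $(P\otimes I)\phi=(I\otimes P)\phi$.

*Fact 2 ([15]):* There is an absolute constant $c_0>0$ such that every game with independent questions satisfies

$$\omega^*(\mathcal G^\ell)\le\big(1-(1-\omega^*(\mathcal G))^3\big)^{c_0\ell/\log|\mathcal A|}.$$

*Fact 3 ([23]):* If $\omega(\mathcal G)<1$, there is $s<1$ with $\omega(\mathcal G^\ell)\le s^\ell$ for all $\ell$.

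**The game.** Given a Turing machine, apply Fact 1 and let $\mathcal X$ be the disjoint union of $\mathcal X_1$ and $\mathcal X_2$. Declare $(xa,yb)$ losing when $(x,y)$ lies in the support of $\pi$ and the original game rejects $(a,b)$. This defines a game $\mathcal G$ in the sense of Section IV-A.

Suppose the machine does not halt. Then every strategy loses with probability at least $1/2$ on some question pair, so $\omega^*(\mathcal G)\le1-1/(2|\mathcal X|^2)$. By Fact 2, we can compute from $|\mathcal X|$ and $|\mathcal A|$ a rational $s\in(0,1)$ such that non-halting implies $\omega^*(\mathcal G^\ell)\le s^{4\ell}$ for all $\ell$.

Suppose the machine halts, and let $P_{xa}$, $x\in\mathcal X$, be the projections of both players. Write $\phi$ as a square matrix $\Phi$. Consistency reads $P\Phi=\Phi P^T$. Hence each $P$ commutes with $\Phi\Phi^*$, and the answer probabilities equal $\operatorname{tr}(P_{xa}P_{yb}\Phi\Phi^*)$. Each eigenspace of $\Phi\Phi^*$ contributes a nonnegative amount to this trace. Restricting to an eigenspace with positive eigenvalue gives a projective family with $\tau(P_cP_{c'})=0$ on all losing pairs.

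**Proof of Theorem 3(a).** The numbers $\tau(P_cP_{c'})$ are not known in advance, so we enumerate approximations to them. Call a symmetric matrix $p$ indexed by $\mathcal X\times\mathcal A$ a *table* if

- its entries are nonnegative integer multiples of $(1-s)/|\mathcal A|^2$,
- it vanishes on losing pairs, and
- $\sum_{a,b}p_{xa,yb}\le2-s$ for all $x,y$.

There are finitely many tables, and they can be listed. For each table and each $\ell$, define a positive symmetric profile on the $M=(|\mathcal X||\mathcal A|)^\ell$ tasks of $\mathcal G^\ell$ by

$$\Delta_{cc'}=\prod_{i=1}^\ell p_{c_ic_i'}+\big(s/|\mathcal A|^2\big)^\ell.\tag{10}$$

If the machine halts, rounding the numbers $\tau(P_cP_{c'})$ up to the grid produces a table. For this table, the projections $P_c=P_{c_1}\otimes\dots\otimes P_{c_\ell}$ satisfy the hypothesis of Theorem 2(a). Hence $|\mathcal A|^\ell\rho\ge1/2$.

If the machine does not halt, apply Theorem 2(b) to $\mathcal G^\ell$ with $B=2(2-s)^\ell$ and $\delta=s^\ell$. Put $\kappa=s(2-s)\in(s,1)$. For every table,

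$$(|\mathcal A|^\ell\rho)^2\le4s^\ell+68\kappa^\ell\le72\kappa^\ell.\tag{11}$$

Since $g$ is computable and $g(M)=e^{o(\ell)}$, a finite search finds $\ell$ with $72\,g(M)^2\kappa^\ell<1/4$. Run the supposed algorithm on the profile (10) of every table. The machine halts exactly when some output is at least $|\mathcal A|^{-\ell}/2$. This decides the halting problem, a contradiction. ∎

**Proof of Theorem 3(b).** We split each task of (10) into many tasks, so that a small tolerance is represented by a sparse pattern of equal tolerances. For $c\ne c'$, let $L_{cc'}=\max(1,\lfloor1/\Delta_{cc'}\rfloor)$. Then

$$\min(\Delta_{cc'},1)\le1/L_{cc'}\le2\Delta_{cc'}.\tag{12}$$

Let $T$ be the product of $L_{cc'}$ over unordered pairs of distinct tasks, and put $L_{cc}=T/\prod_{c'\ne c}L_{cc'}$. Replace task $c$ by the $T$ tasks $(c,u)$ with $u\in\prod_{c'}[L_{cc'}]$. Give two distinct tasks $(c,u)$ and $(c',u')$ the tolerance $T^{-2}$ if $c\ne c'$ and $u_{c'}=u'_c$. Give all other pairs the tolerance $0$. Regard $u$ as an extra answer in $[T]$ that the game ignores. This does not change the value of the game.

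The new tolerances lying over a pair $c\ne c'$ sum to $(T^2/L_{cc'})T^{-2}\le2\Delta_{cc'}$. So $B$ and $\delta$ at most double. In the non-halting case, (11) becomes $(T|\mathcal A|^\ell\rho)^2\le144\kappa^\ell$.

In the halting case, take the rounded table as before. Let $r_{cc'}=r_{c'c}\in[L_{cc'}]$ be independent uniform variables, including those with $c=c'$. Let $I_{c,u}$ be the diagonal indicator matrix of the event $(r_{cc'})_{c'}=u$. The matrices $P_c\otimes I_{c,u}$ form a projective family. For a pair with tolerance $0$, their product vanishes. For any other pair, (12) shows that the normalized trace of the product is

$$\tau(P_cP_{c'})\,L_{cc'}/T^2\le T^{-2}.$$

Theorem 2(a) gives $T|\mathcal A|^\ell\rho\ge1/2$. Choosing $\ell$ with $144g^2\kappa^\ell<1/4$ again decides the halting problem. ∎

**Proof of Theorem 4.** (a) As in Appendix C, all matrices may be taken diagonal. Thus $\rho^{\rm com}$ is the supremum of $\frac1M\sum_c\mathbb E\,\psi(u_cv_c)$ over finitely supported random vectors $u,v\in[0,\infty)^M$ with $\mathbb E[v_cu_{c'}]\le\Delta_{cc'}$. Irrational probabilities do not change the supremum, because they can be rounded down and the remaining mass moved to the origin. By Carathéodory's theorem, $M^2$ atoms suffice. This is the supremum of a semialgebraic function of a bounded number of variables, which is computable by [19].

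(b) Use the Mermin–Peres magic square [24]. The six questions are the rows and columns of a $3\times3$ array. The four answers are the sign assignments to that line, with product $+1$ for a row and $-1$ for a column. A row and a column lose if they disagree on their common cell. No sign array satisfies all six constraints, so $\omega(\mathcal G)<1$.

The joint eigenprojections of the Mermin–Peres observables form a projective family on $\mathbb C^4$ with $P_cP_{c'}=0$ on losing pairs. On the $24^\ell$ tasks of $\mathcal G^\ell$, set $\Delta_{cc'}=\prod_i\tau(P_{c_i}P_{c_i'})$. Theorem 2, with $B=1$ and $\delta=0$, gives

$$4^\ell\rho\ge1/2,\qquad4^\ell\rho^{\rm com}\le6\,\omega(\mathcal G^\ell)^{1/8}.$$

Fact 3 completes the proof. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

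[2] S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei, "Few-shot learning via learning the representation, provably," arXiv:2002.09434, 2020.

[3] X. Niu, L. Su, J. Xu, and P. Yang, "Learning with shared representations: Statistical rates and efficient algorithms," arXiv:2409.04919, 2024.

[4] S.-J. Kim, "Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety," arXiv:2605.17126, 2026.

[5] R. Liu, J. Yang, and C. Shen, "Exploiting feature heterogeneity for improved generalization in federated multi-task learning," in *IEEE ISIT*, 2023.

[6] J. Weston, R. Collobert, F. Sinz, L. Bottou, and V. Vapnik, "Inference with the Universum," in *ICML*, 2006.

[7] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, vol. 16, 1980.

[8] R. Pathak, M. J. Wainwright, and L. Xiao, "Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints," *Annals of Statistics*, vol. 52, 2024.

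[9] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery from indirect observations," *Mathematical Statistics and Learning*, vol. 1, 2018.

[10] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714, 2025.

[11] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Machine Intelligence*, vol. 1, 2019.

[12] L. Kühne and G. Yashfe, "Representability of matroids by c-arrangements is undecidable," *Israel Journal of Mathematics*, vol. 252, 2022.

[13] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Transactions on Information Theory*, vol. 69, 2023.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[15] R. Jain, A. Pereszlényi, and P. Yao, "A parallel repetition theorem for entangled two-player one-round games under product distributions," in *IEEE CCC*, 2014.

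[16] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[17] S. A. Jafar, "Topological interference management through index coding," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[18] L. Mančinska, D. E. Roberson, and A. Varvitsiotis, "On deciding the existence of perfect entangled strategies for nonlocal games," *Chicago Journal of Theoretical Computer Science*, 2016.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[20] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[21] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[22] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, vol. 18, 2009.

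[23] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[24] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Physical Review Letters*, vol. 65, 1990.
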